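# The Minimax Rate of Covariate Adjusted Precision Matrix Estimation under Isotropic Gaussian Design, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an unknown sparse regression matrix costs when estimating the precision matrix of Gaussian noise. There are $n$ samples, $m$ responses and $d$ independent standard Gaussian predictors. The regression matrix has at most $s$ nonzero entries. The precision matrix has at most $t$ nonzero entries, where $2m\le t\le m^2$, and its eigenvalues are bounded away from zero and infinity. For $n\gtrsim(s+t)\log(dmn)$, we prove that the minimax squared Frobenius risk is, up to logarithmic factors,
$$\frac tn+\frac{\min\{s^2,\ s^{8/7}d^{3/7},\ td\}}{n^2}.$$
The middle term has no counterpart for a single response. Our estimator uses exhaustive search. When $t\asymp m$, a bound for low-degree polynomials suggests that efficient methods cannot attain the middle term.

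## I. Introduction

Multivariate regression separates the effect of measured covariates from the dependence that remains among the responses. In genomics, one removes the effect of genetic variants from expression levels and reads the remaining dependence as a gene network [1], [2]. The model is
$$Y=X\Gamma_\star+E,$$
where $X\in\mathbb R^{n\times d}$, $\Gamma_\star\in\mathbb R^{d\times m}$, and the rows of $E$ are independent $N(0,\Sigma_\star)$ vectors. The network is described by $\Omega_\star=\Sigma_\star^{-1}$. When it is the object of interest, $\Gamma_\star$ is a nuisance.

Suppose that $\Gamma_\star$ and $\Omega_\star$ have at most $s$ and $t$ nonzero entries, and put $L=\log(dmn)$. Yin and Li [1] studied penalized likelihood, Cai et al. [2] a two-stage procedure, and Chen et al. [3] alternating gradient descent with hard thresholding. Lv, Cui and Liu [4] gave an analysis of that algorithm without resampling. For a good initialization and $n\gtrsim(s+t)L$, they bound the squared errors of both matrices by a multiple of $(s+t)L/n$. For $\Omega_\star$, this is optimal up to logarithms when $s\lesssim t$. Their analysis does not identify the best error when $s\gg t$.

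The answer is known for one response. With known design covariance, Verzelen and Gassiat [5] showed that the nuisance adds $\min\{s^2,d\}/n^2$ to the risk, up to logarithms. The first branch is attained by plugging in a sparse estimate, and the second by the method of moments of Dicker [6]. Guo et al. [7] studied related functionals for two responses. For many responses and known design covariance, Tan, Romon and Bellec [8] estimate $\Sigma_\star$ at the oracle rate when $d/n$ is bounded. To our knowledge, the minimax rate was not known for growing $m$ when $d\gg n$ and $s\gg\sqrt d$.

We settle this question up to logarithms for standard Gaussian predictors, bounded spectrum, $2m\le t\le m^2$ and $n\gtrsim(s+t)L$. There are three results.

1. We prove a lower bound containing the term $s^{8/7}d^{3/7}/n^2$. Placing the one-response construction in separate columns would suggest only $s\sqrt d/n^2$.
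2. We construct an estimator that matches the lower bound. In the new regime it improves polynomially on the guarantee of [4] and on the plug-in and moment bounds.
3. We give evidence, through low-degree polynomials, that this last improvement is computationally hard when $t\asymp m$.

## II. Model and Algorithm

Write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for entrywise norms, and $\|\cdot\|_0$ for the number of nonzero entries. Fix $\nu\ge2$. Constants $C,c$ depend only on $\nu$. Define
$$\mathcal M=\{\Omega=\Omega^T:\ \|\Omega\|_0\le t,\ \nu^{-1}I\preceq\Omega\preceq\nu I\},$$
$$\mathcal R=\inf_{\hat\Omega}\ \sup_{\|\Gamma_\star\|_0\le s,\ \Omega_\star\in\mathcal M}\mathbb E\|\hat\Omega-\Omega_\star\|_F^2,\qquad \psi=\min\{s^2,\ s^{8/7}d^{3/7},\ td\}.$$

After a pilot estimate with error $\Delta$, the residuals have covariance $\Sigma_\star+\Delta^T\Delta$. The difficulty is to estimate the bias $\Delta^T\Delta$. Our algorithm first regresses out a few predictors, chosen so that the remaining bias lies near a set of small metric entropy.

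We distinguish three cases: **(a)** $d\le n$ or $\psi=td$; **(b)** case (a) fails and $\psi=s^2$; **(c)** both fail.

**Algorithm 1 (Screening and restricted moment estimation).** The inputs are $s,t,\nu$. Split the sample into four equal parts, discarding any remainder.

1. On part 1, choose $\hat\Gamma\in\arg\min_{\|\Gamma\|_0\le s}\|Y-X\Gamma\|_F$. In the other parts, replace $Y$ by $Y-X\hat\Gamma$.
2. In cases (a) and (b), put $U=[d]$. In case (c), use parts 2 and 3 to choose $U\subset[d]$ with $|U^c|\le2s$, as in Section VIII-B.
3. Let $n_1$ be a quarter of the size of part 4, rounded down. Using only the columns of $X$ outside $U$, choose $2n_1$ orthonormal vectors orthogonal to those columns. Project $Y$ and the columns of $X$ in $U$ onto these vectors. Cut the result into halves $(X^{(i)},Y^{(i)})$, $i=1,2$, and put
$$\hat S=\frac1{2n_1}\sum_iY^{(i)T}Y^{(i)},\qquad A_i=\frac{X^{(i)T}Y^{(i)}}{n_1},\qquad \hat H=A_1^TA_2.$$
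4. Put $\tilde H=\hat H$ in case (a) and $\tilde H=0$ in case (b). In case (c), let $\tilde H$ be a Frobenius-nearest point to $\hat H$ in the finite set $\mathcal N$ of Section VIII-C.
5. Output $\hat\Omega\in\arg\min_{\Omega\in\mathcal M}\{\langle\hat S-\tilde H,\Omega\rangle-\log\det\Omega\}$.

Refitting on fresh data after screening follows [9]. Combinatorial row selection was used for a vector-valued linear functional in [10].

## III. Main Theory

### A. The minimax rate

**Assumption 1.** The entries of $X$ are independent $N(0,1)$ variables, independent of $E$.

**Assumption 2.** We have $1\le s\le dm$, $2m\le t\le m^2$ and $n\ge C_0(s+t)L$, where $C_0=C_0(\nu)$ is sufficiently large.

Apart from the form of the logarithm, this is the sample size required in [4, Theorem 1].

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2,*
$$\mathcal R\ge c\left(\frac tn+\frac{\psi}{L^{4/7}n^2}\right).$$

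**Theorem 2 (Upper bound).** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for all $\|\Gamma_\star\|_0\le s$ and $\Omega_\star\in\mathcal M$,*
$$\mathbb E\|\hat\Omega-\Omega_\star\|_F^2\le C\left(\frac{tL}n+\frac{L^3\psi}{n^2}\right).$$

**Remark 1 (Comparison with [4]).** Ignoring logarithms, the term $s/n$ in the guarantee for $\Omega_\star$ can be replaced by $\psi/n^2$, and the resulting bound cannot be improved. The middle term of $\psi$ is the smallest when $\sqrt d<s<t^{7/8}\sqrt d$. Theorem 1 also applies to any class of unknown design covariances containing the identity. Theorem 2 uses Assumption 1.

**Remark 2 (When adjustment is free).** Ignoring logarithms, the rate $t/n$ for known $\Gamma_\star$ is attainable if and only if
$$d\lesssim n\qquad\text{or}\qquad s\lesssim\max\{(nt)^{1/2},\ (nt)^{7/8}d^{-3/8}\}.$$

**Remark 3 (Origin of the exponent).** In our prior, each active predictor affects $b$ of $b^2$ responses, with coefficients $\pm n^{-1/2}$. Two supports typically share only a few responses, which keeps the active predictors hidden. The signs have correlations of about $b^{-1/2}$ that follow an unknown pattern. This hides about $b^4$ bits, each worth $d/n^2$ in risk, and uses about $b^{7/2}\sqrt d$ coefficients.

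**Remark 4 (Technique for the upper bound).** The main tool is Lemma 4. It shows that sparse rows contributing too much to a given direction of the bias can be detected by a short list of tests. The proof uses the conditioning argument behind correlation rounding and information-theoretic de Finetti theorems [11], [12]. Covering a family by a short list is in the spirit of the container method [13].

### B. Low-degree polynomials

**Theorem 3 (Low-degree bound).** *Under Assumptions 1 and 2, let $1\le D\le n$ be an integer. There is a prior on $\{\|\Gamma_\star\|_0\le s,\ \Omega_\star\in\mathcal M\}$ under which*
$$\|\Omega_\star-I\|_F^2\ge\frac{c\min\{s^2,md\}}{D^2n^2}$$
*and every polynomial $f(X,Y)$ of degree at most $2D$ satisfies $|\mathbb E_1f-\mathbb E_0f|\le\sqrt{\operatorname{Var}_0f}$. Here $1$ denotes the mixture and $0$ denotes $(\Gamma_\star,\Omega_\star)=(0,I)$.*

**Remark 5 (Interpretation).** An estimator with much smaller error would distinguish these hypotheses. For $t\asymp m$, Theorem 3 therefore suggests that efficient methods cannot attain the middle term of $\psi$. This is evidence in the sense of [14], not a proof of computational hardness. The prior is the usual one for sparse canonical correlation [15], and the calculation is standard.

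## IV. Example

Take $n=k^{18}$, $d=k^{20}$, $s=k^{17}$, $m=k^9$ and $t=3m$, with $k\to\infty$. The squared errors for $\Omega_\star$ compare as follows, up to logarithms.

| Quantity | Order |
|---|---|
| Guarantee of [4] | $k^{-1}$ |
| Plug-in bound | $k^{-2}$ |
| Moment bound, and the separation in Theorem 3 | $k^{-7}$ |
| **Minimax risk** | $k^{-8}$ |
| Minimax risk with $\Gamma_\star$ known | $k^{-9}$ |

## V. Discussion

For isotropic Gaussian predictors, Theorems 1 and 2 determine the cost of covariate adjustment throughout the range of Assumption 2, up to logarithms. We have not determined the exact logarithmic factors or the rate for correlated predictors.

# Supplementary Material

## VI. Preliminaries

We write $M_A$ for the rows of $M$ indexed by $A$, and $\odot$ for the entrywise product. We use Fano's and Assouad's lemmas and the usual inequalities between divergences [16].

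**Lemma 1 ([17], [18]).** *Let $x>0$.*

*(i) If $g_1,\dots,g_n$ are i.i.d. centered Gaussian vectors with covariance $\Upsilon$ and $B$ is fixed, then with probability at least $1-2e^{-x}$,*
$$\Big|\frac1n\sum_i(g_i^TBg_i-\mathbb Eg_i^TBg_i)\Big|\le C\|\Upsilon\|\|B\|_F\Big(\sqrt{\frac xn}+\frac xn\Big).$$

*(ii) For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+\sqrt{2x}$ of $\sqrt a$, with probability at least $1-2e^{-x}$.*

*(iii) A set of Gaussian width $w$ has an $x$-net of log-cardinality at most $Cw^2/x^2$.*

Let $O$ be the overlap of two independent uniform $k$-subsets of a set of size at least $k^2$. Comparison with sampling with replacement [19, Theorem 4] gives
$$\mathbb Ee^{\lambda O}\le\exp(e^\lambda-1),\qquad\lambda\ge0.\tag{1}$$

Let $H_j$ be the Hermite polynomials. Mehler's formula says that a standard normal pair $(g,g')$ with correlation $\rho\in(-1,1)$ has density $\sum_j\rho^jH_j(g)H_j(g')/j!$ relative to an independent pair. Also, $\mathbb EH_j(g)H_k(g')=j!\rho^j\mathbf 1_{j=k}$. We use two consequences.

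First, let $a$ be centered Gaussian with variance below one. Let $\ell_a$ be the density of $N(a,1-\operatorname{Var}a)$ relative to $\phi=N(0,1)$. For two such jointly Gaussian variables,
$$\mathbb E\int\ell_a\ell_{a'}\,d\phi=\sum_j(\mathbb Eaa')^j=\frac1{1-\mathbb Eaa'}.\tag{2}$$

Second, let $\Gamma$ have rank one and norm below one, and take $\Sigma=I-\Gamma^T\Gamma$. Its likelihood ratio $\Lambda_\Gamma$ against $(0,I)$ has only even Hermite components. Multiplying Mehler's formula over the $n$ samples gives
$$\mathbb E_0\Lambda_\Gamma^{(2j)}\Lambda_{\Gamma'}^{(2j)}=\binom{n+j-1}{j}\langle\Gamma,\Gamma'\rangle^j,\qquad \mathbb E_0\Lambda_\Gamma\Lambda_{\Gamma'}=\kappa(n\langle\Gamma,\Gamma'\rangle).\tag{3}$$
Here $\kappa(x)=(1-x/n)^{-n}$, and $0<\kappa(x)\le e^{2|x|}$ for $|x|\le n/2$.

## VII. Analysis of the Lower Bound (Proof of Theorem 1)

### A. Two simple priors

Take $\Gamma_\star=0$ and $\Omega_\star=I+aW/\sqrt n$. Here $W$ is symmetric, with arbitrary signs on $\lfloor(t-m)/2\rfloor\ge t/8$ fixed off-diagonal pairs and zeros elsewhere. For a small constant $a$, these matrices belong to $\mathcal M$. Changing one sign gives Kullback–Leibler divergence at most $Ca^2$. Assouad's lemma yields
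$$\mathcal R\ge ct/n.\tag{4}$$

Next, as in [5], put $k=\min\{s,\lfloor\sqrt d\rfloor\}$. Take $\Gamma_\star=(4n)^{-1/2}\mathbf 1_Se_1^T$ for a uniform $k$-subset $S$, and $\Sigma_\star=I-\Gamma_\star^T\Gamma_\star$. By (1) and (3), the mixture likelihood ratio has second moment at most $\exp(e^{1/2}-1)<2$. The mixture is thus within total variation $1/2$ of the law at $(0,I)$. Since $(\Omega_\star)_{11}\ge1+k/(4n)$,
$$\mathcal R\ge c\min\{s^2,d\}/n^2.\tag{5}$$

If $d<n$, then $\psi/n^2\le t/n$, and (4) proves the theorem. Assume $d\ge n$ and put
$$b=\Big\lfloor\min\big\{(s^2/(dL))^{1/7},\ (t/2)^{1/4}\big\}\Big\rfloor,\qquad p=b^2.$$
Then $d(b+1)^4\ge\psi/(2L^{4/7})$. If $b$ is below a constant $b_0$, (4) and (5) suffice. It remains to prove $\mathcal R\ge cp^2d/n^2$ for $b\ge b_0$. Note that $p\le m$.

### B. The prior for the middle term

Consider symmetric $p\times p$ sign matrices with zero diagonal. For a uniform such $W$ and a fixed $b$-subset $S$, we have $\|W_{SS}\|\le C(\sqrt b+u)$ with probability at least $1-4e^{-u^2}$ [18, Corollary 4.4.8]. By a union bound, at least half of these matrices satisfy
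$$\max_{|S|=b}\|W_{SS}\|\le C\sqrt{bL}.$$
A Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-p(p-1)/16}$ of all the matrices. Greedy selection therefore gives a family $\mathcal W$ obeying this norm bound, with
$$\log|\mathcal W|\ge p^2/20,\qquad\|W-W'\|_F\ge p/2\quad(W\ne W').$$

Put $\epsilon=c_1/\sqrt{bL}$, with $c_1$ small enough that $\epsilon\|W_{SS}\|\le1/2$. Define a law $\mu_W$ on $\mathbb R^m$ as follows. Choose a uniform $b$-subset $S\subset[p]$, draw $g\sim N(0,I+\epsilon W_{SS})$, and put $\theta_S=\operatorname{sign}(g)$ and $\theta_{S^c}=0$. Define $\mu_0$ by taking $W=0$. On the first $p$ coordinates, the arcsine identity for Gaussian signs gives
$$\int\theta\theta^Td\mu_W=\frac bpI+\frac{2\arcsin\epsilon}{\pi b(b+1)}W.\tag{6}$$

Set $N=c_2p\sqrt d/\epsilon$ and $\alpha=N/d$. We choose $c_2\le c_1/2$ small, and then $b_0$ large. Using $b^7dL\le s^2$ and $d\ge n\ge sL$, we obtain
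$$2Nb\le s,\qquad\alpha\le\tfrac12,\qquad N\ge\max\{b^2,\epsilon^{-2}\},\qquad N/n\le\epsilon^2/c_1^2.\tag{7}$$

Let $\tilde\Theta$ have $d$ independent rows with law $(1-\alpha)\delta_0+\alpha\mu_W$. Form $\Theta$ by keeping its first $\lfloor2N\rfloor$ nonzero rows and setting all later rows to zero. By Chebyshev's inequality, this cap is reached with probability at most $4/N$. Take
$$\Gamma_\star=\Theta/\sqrt n,\qquad\Sigma_\star=I-\Gamma_\star^T\Gamma_\star.$$
Then $\|\Gamma_\star\|_0\le s$ and $\|\Gamma_\star\|_F^2\le1/2$. Hence $I\preceq\Omega_\star\preceq2I$ and $\|\Omega_\star\|_0\le m+p^2\le t$. Let $P_W$ be the resulting law of $(X,Y)$.

**Lemma 2.** *There is a law $Q$ such that $\mathrm{KL}(P_W\|Q)\le Cc_2^2p^2$ for every $W\in\mathcal W$, with $C$ independent of $c_2$.*

### C. The risk bound

For small $c_2$, Lemma 2 and Fano's lemma show that every estimator of a uniform $W\in\mathcal W$ errs with probability at least $3/4$.

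Put $\Sigma_W=I-\mathbb E\tilde\Theta^T\tilde\Theta/n$. By (6), these matrices are separated in Frobenius norm by
$$N\epsilon/(7n)=5\rho,\qquad\text{where }\rho=c_2p\sqrt d/(35n).$$
Independence of the rows gives $\mathbb E\|\tilde\Theta^T\tilde\Theta-\mathbb E\tilde\Theta^T\tilde\Theta\|_F^2\le Nb^2\le db$. Consequently, for large $b_0$,
$$\mathbb P(\|\Sigma_\star-\Sigma_W\|_F>\rho)\le\frac4N+\frac C{c_2^2b^3}\le\frac14.$$

We may assume $\hat\Omega\succeq I$, since projection onto this convex set does not increase the loss. Then $\|\hat\Omega^{-1}-\Sigma_\star\|_F\le\|\hat\Omega-\Omega_\star\|_F$. If this loss and $\|\Sigma_\star-\Sigma_W\|_F$ are both at most $\rho$, the nearest $\Sigma_{W'}$ to $\hat\Omega^{-1}$ identifies $W$. So the loss exceeds $\rho$ with probability at least $1/2$. This gives $\mathcal R\ge\rho^2/2$ and proves Theorem 1. ∎

## VIII. Analysis of the Estimator (Proof of Theorem 2)

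From now on in the analysis of Algorithm 1, $n$ denotes the size of one part. This changes only constants. We discard finitely many events, each of probability at most $Ce^{-L}$. Since the squared loss is at most $\nu^2m$, they contribute at most $Cm/n$ to the risk.

### A. The pilot estimate

Put $\Delta=\Gamma_\star-\hat\Gamma$, so that $\|\Delta\|_0\le2s$. Lemma 1 and union bounds give $\|X^TE\|_\infty\le C\sqrt{nL}$, and $\|Xv\|^2\ge n\|v\|^2/2$ for all $2s$-sparse $v$. Optimality gives $\|X\Delta\|_F^2\le2|\langle X^TE,\Delta\rangle|$. Hence
$$\|\Delta\|_F^2\le CsL/n\le1.\tag{8}$$
We condition on part 1. The other parts now follow the model $Y=X\Delta+E$.

### B. Screening in case (c)

Here $d>n$ and $\psi=s^{8/7}d^{3/7}<\min\{s^2,td\}$. Put
$$q=\lfloor(s^2/d)^{1/7}\rfloor\ge1,\qquad\delta=s/q^{3/2}.$$
Then
$$q^7\le s,\qquad q^4\le t,\qquad dq^4\le\psi,\qquad\delta^2\le8\psi.\tag{9}$$

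Define the following compact convex sets of symmetric $m\times m$ matrices:
$$\mathcal A=\operatorname{conv}\{\pm ww^T:\|w\|_1\|w\|\le1\},\qquad\mathcal B=\{M:\|M\|_{4/3}\le1\},$$
$$\mathcal K=2s\big(2\sqrt q\,\mathcal A+5\sqrt{L/q}\,\mathcal B\big).$$
Write $\|V\|_{\mathcal A}=\sup_{M\in\mathcal A}\langle M,V\rangle$. On symmetric matrices, the support function of $\mathcal K$ is $2s\,h(V)$, where
$$h(V)=2\sqrt q\,\|V\|_{\mathcal A}+5\sqrt{L/q}\,\|V\|_4.$$

**Lemma 3.** *The set $2sq^{3/4}\mathcal A$ has a $\delta$-net $\mathcal N_0$ with $\log|\mathcal N_0|\le C_2Lq^{9/2}$. The set $\mathcal K$ has a $C\sqrt L\,\delta$-net $\mathcal N_1$ with $\log|\mathcal N_1|\le CLq^4$.*

A *test* is a function
$$T(z,z')=\max\Big\{0,\ \max_{u\in\mathcal U_1}\frac{\langle u,z\rangle}{\sqrt q},\ \max_{u\in\mathcal U_2}\langle u,z\odot z'\rangle\Big\},$$
where $\mathcal U_1,\mathcal U_2$ are sets of unit vectors, possibly empty, with $|\mathcal U_1|\le e^{C_1qL}$ and $|\mathcal U_2|\le e^{C_1L}$. The constant $C_1$ is absolute. Let $\mathbb G=[-1,1]\cap n^{-1}\mathbb Z$.

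**Lemma 4.** *For every symmetric $V$ there is a test $T_V$ such that all $\theta\in\mathbb G^m$ with $T_V(\theta,\theta)<1$ satisfy*
$$\theta^TV\theta\le\|\theta\|_0\,h(V).$$

We use two deterministic families of tests. Each test has a tolerance $\tau_T$.

- For each $J\subset[m]$ of size $\min\{q^3,m\}$, use $T_J$ with $\mathcal U_1=\emptyset$ and $\mathcal U_2=\{\mathbf 1_J/\sqrt{|J|}\}$. Its tolerance is $q^3$.
- For each $M\in\mathcal N_0\setminus\mathcal K$, use $T_V$ with $V=(M-\Pi M)/\|M-\Pi M\|_F$, where $\Pi$ is the projection onto $\mathcal K$. Its tolerance is $\lceil C_2q^{9/2}\rceil$.

Each family has at most $e^{L\tau}$ members, where $\tau$ is its tolerance.

Put $\sigma^2=\eta/L$, for a small constant $\eta=\eta(\nu)$ fixed before $C_0$. Compute $Z=\sigma X^TY/\sqrt n$ on part 2, and $Z'$ in the same way on part 3. Denote their rows by $z_l,z_l'$. Choose any $U$ with $|U^c|\le2s$ such that:

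- $\|Z_U\|_\infty\le1/2$;
- $\|Z_A\|\le2\sqrt{|A|+m}$ for all $A\subset U$;
- for each test $T$ in the two families, at most $\tau_T$ indices $l\in U$ have $T(z_l,z'_l)\ge1/2$.

If there is no such set, put $U=[d]$.

Let $\Theta$, with rows $\theta_l$, be $\sigma\sqrt n\,\Delta$ rounded entrywise toward zero to multiples of $1/n$.

**Lemma 5.** *With probability at least $1-Ce^{-L}$, a feasible $U$ exists, and every feasible $U$ has the following properties.*

*(P1) $\theta_l\in\mathbb G^m$ for all $l\in U$.*

*(P2) $\|\Theta_A\|\le4\sqrt{|A|+m}$ for all $A\subset U$.*

*(P3) For each test $T$ in the two families, at most $2\tau_T$ indices $l\in U$ have $T(\theta_l,\theta_l)\ge1$.*

**Lemma 6.** *Properties (P1)–(P3) imply $\operatorname{dist}_F(\Theta_U^T\Theta_U,\mathcal K)^2\le C(\delta^2+sm)$.*

### C. The final error

Put $H=\Delta_U^T\Delta_U$ and condition on parts 1–3. By rotation invariance, step 3 produces $2n_1$ independent samples from the regression model with coefficient matrix $\Delta_U$. Lemma 1(i) gives
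$$\|\hat S-\Sigma_\star-H\|_\infty\le C\sqrt{L/n}.\tag{10}$$

For fixed $V$,
$$\langle\hat H-H,V\rangle=\langle A_1-\Delta_U,A_2V^T\rangle+\langle A_2-\Delta_U,\Delta_UV\rangle.$$
Lemma 1(ii) gives $\|A_2\|\le C\sqrt{(d+n)/n}$ with probability at least $1-e^{-n}$. Apply Lemma 1(i) to both terms, conditioning on $A_2$ in the first. For $1\le x\le n$, with probability at least $1-5e^{-x}$,
$$|\langle\hat H-H,V\rangle|\le C\|V\|_F\sqrt{(d+n)x}/n.\tag{11}$$

The function $-\log\det$ is $\nu^{-2}$-strongly convex on $\{0\prec\Omega\preceq\nu I\}$. Therefore
$$\|\hat\Omega-\Omega_\star\|_F^2\le2\nu^2|\langle\hat S-\tilde H-\Sigma_\star,\hat\Omega-\Omega_\star\rangle|.$$
The matrix $\hat\Omega-\Omega_\star$ has at most $2t$ nonzero entries, so (10) gives
$$\|\hat\Omega-\Omega_\star\|_F^2\le C\Big(\frac{tL}n+\min\{\|\tilde H-H\|_F^2,\ t\|\tilde H-H\|_\infty^2\}\Big).\tag{12}$$

In case (a), apply (11) to each entry with $x=2L$. The minimum in (12) is at most $Ct(d+n)L/n^2$. In case (b), (8) bounds it by $Cs^2L^2/n^2$. Both bounds suffice.

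In case (c), define $\mathcal N=\mathcal N_1/(\sigma^2n)$. Rounding and (P1) give $\|\sigma^2nH-\Theta_U^T\Theta_U\|_F\le6s/n\le1$. By Lemmas 3 and 6, a nearest point $M_0\in\mathcal N$ to $H$ satisfies
$$\|M_0-H\|_F^2\le CL^2(L\delta^2+sm)/n^2.$$
The choice of $\tilde H$ gives
$$\|\tilde H-H\|_F^2\le\|M_0-H\|_F^2+2\langle\hat H-H,\tilde H-M_0\rangle.$$
Apply (11) to all $V\in\mathcal N-M_0$, with $x=\log|\mathcal N|+L\le CLq^4\le n$. Using (9) and $sL\le n$, we obtain
$$\|\tilde H-H\|_F^2\le C\,\frac{L^3\delta^2+L^2sm+Ldq^4}{n^2}\le C\Big(\frac{L^3\psi}{n^2}+\frac{Lm}n\Big).$$
Together with (12), this proves Theorem 2. ∎

## IX. Analysis of Low-Degree Polynomials (Proof of Theorem 3)

Put $k=\min\{s,\lfloor\sqrt d\rfloor\}$, $b=\min\{\lfloor s/k\rfloor,\lfloor\sqrt m\rfloor\}$ and $a=1/(100D)$. Choose independent uniform subsets $S\subset[d]$ and $J\subset[m]$ of sizes $k$ and $b$. Take
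$$\Gamma_\star=\sqrt{a/n}\,\mathbf 1_S\mathbf 1_J^T,\qquad\Sigma_\star=I-\Gamma_\star^T\Gamma_\star.$$
These parameters are admissible because $kb\le s$ and $m+b^2\le t$. Moreover,
$$\|\Omega_\star-I\|_F\ge akb/n\ge a\min\{s,\sqrt{dm}\}/(4n).$$

For two independent draws, $\langle\Gamma,\Gamma'\rangle=aO_1O_2/n$ with independent overlaps $O_1,O_2$. By (1), $\mathbb EO_i^j\le6\,j!$. By (3), the projection of the centered mixture likelihood ratio onto degrees at most $2D$ has squared norm at most
$$\sum_{j=1}^D\frac{(2n)^j}{j!}\Big(\frac an\Big)^j36(j!)^2\le36\sum_{j\ge1}(2aD)^j<1.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## X. Proof of Technical Lemmas

### A. Proof of Lemma 2

For every $\Theta$ in the prior, $Y$ has independent standard Gaussian entries. We reveal the columns $X_1,\dots,X_d$ of $X$ one at a time.

Fix $l$. For one observation $(x,y)$, put
$$\tilde y=y-\sum_{k<l}x_k\theta_k/\sqrt n,\qquad\Phi=I-\sum_{k<l}\theta_k\theta_k^T/n.$$
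Given $\Theta$, the vector $\tilde y$ is independent of $x_{<l}$, and $\operatorname{Cov}(\tilde y)=\operatorname{Cov}(\tilde y,y)=\Phi$. The conditional density of $x_l$ given $(y,x_{<l})$ is $\ell_a$, with $a=\theta_l^T\Phi^{-1}\tilde y/\sqrt n$.

The law of $(Y,X_{<l})$ depends only on $\theta_{<l}$. Hence, given $\theta_{<l}$, observing $(Y,X_{<l})$ does not change the law of $\theta_l$. The density of $X_l$ given $(Y,X_{<l},\theta_{<l})$, relative to $\phi^{\otimes n}$, is therefore $1-\alpha+\alpha f_l$. Here $f_l=1$ if the cap has been reached, and otherwise
$$f_l=\int\prod_{i=1}^n\ell_{\theta^T\Phi^{-1}\tilde y_i/\sqrt n}(x_{il})\,d\mu_W(\theta).$$

Under $Q$, let $Y$ be standard Gaussian. Given $Y$, let the columns of $X$ be independent with density $1-\alpha+\alpha f_0$, where
$$f_0=\int\prod_{i=1}^n\ell_{\theta^Ty_i/\sqrt n}(x_{il})\,d\mu_0(\theta).$$
The chain rule, convexity, and $\mathrm{KL}\le\chi^2$ give
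$$\mathrm{KL}(P_W\|Q)\le2\alpha^2\sum_{l=1}^d\mathbb E\|f_l-f_0\|_{L^2(\phi^{\otimes n})}^2.\tag{13}$$

Condition on $\theta_{<l}$, with the cap not reached. By (2), the expectation in (13) equals $I_1+I_2$, where
$$I_1=\iint\kappa(\theta^T\theta')\,d(\mu_W-\mu_0)^{\otimes2},\qquad I_2=\iint[\kappa(\theta^T\Phi^{-1}\theta')-\kappa(\theta^T\theta')]\,d\mu_W^{\otimes2}.$$

*The term $I_1$.* The support has the same law under $\mu_W$ and $\mu_0$. Condition on the two supports, and let $O$ be their overlap. The integrand depends only on the signs in the intersection and is at most $e^{2O}$.

For symmetric $A$ with $\|A\|\le1/2$, we have $\mathrm{KL}(N(0,I+A)\|N(0,I))\le\|A\|_F^2/2$. By Pinsker's inequality, the two sign laws on the intersection are within $L^1$ distance $\epsilon O$. Thus (1) gives
$$I_1\le\epsilon^2\,\mathbb EO^2e^{2O}\le C\epsilon^2.$$

*The term $I_2$.* Put $\beta=\|\Phi^{-1}\|-1\in[0,1]$ and $M_j=\int\theta^{\otimes j}d\mu_W$. Then
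$$\iint[(\theta^T\Phi^{-1}\theta')^j-(\theta^T\theta')^j]\,d\mu_W^{\otimes2}\le((1+\beta)^j-1)\|M_j\|_F^2\le\beta2^j\|M_j\|_F^2.$$
The Taylor coefficients of $\kappa$ are nonnegative, so
$$I_2\le\beta\iint\kappa(2\theta^T\theta')\,d\mu_W^{\otimes2}\le\beta\,\mathbb Ee^{4O}\le C\beta.$$
Also, $\beta\le2\|\tilde\Theta^T\tilde\Theta\|_F/n$. By (7),
$$\mathbb E\|\tilde\Theta^T\tilde\Theta\|_F^2\le N^2\mathbb EO^2+Nb^2\le CN^2.$$
Hence $\mathbb E\beta\le CN/n\le C\epsilon^2$.

*The cap.* It is reached with probability at most $4/N\le4\epsilon^2$. Given any such $\theta_{<l}$, (1) and (2) give $\mathbb E\|1-f_0\|^2\le C$.

Substituting in (13) yields $\mathrm{KL}(P_W\|Q)\le Cd\alpha^2\epsilon^2=Cc_2^2p^2$. ∎

### B. Proof of Lemma 3

Let $G$ be a standard Gaussian $m\times m$ matrix, and put
$$\lambda=\max_k\max_{|I|,|J|\le k}\|G_{IJ}\|/\sqrt k.$$
Lemma 1(ii) and a union bound give $\mathbb E\lambda\le C\sqrt L$.

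For $w\ne0$, sort its entries by magnitude and split them into blocks of size $k=\lceil\|w\|_1^2/\|w\|^2\rceil$. The Euclidean norms of the blocks sum to at most $\|w\|+\|w\|_1/\sqrt k\le2\|w\|$. Therefore
$$|w^TGw|\le4\|w\|^2\sqrt k\,\lambda\le6\|w\|_1\|w\|\lambda.$$
So $\mathcal A$ has Gaussian width at most $C\sqrt L$. Lemma 1(iii) gives $\mathcal N_0$, and a $\delta$-net of $4s\sqrt q\,\mathcal A$ of log-cardinality at most $CLq^4$.

The $i$th largest entry of a matrix in $\mathcal B$ has magnitude at most $i^{-3/4}$. Keeping the $q^4$ largest entries thus leaves an error of at most $\sqrt2/q$. Covering the unit balls of the corresponding coordinate subspaces gives a $(3/q)$-net of $\mathcal B$ of log-cardinality at most $CLq^4$. Multiply this net by $10s\sqrt{L/q}$ and add it to the previous one to obtain $\mathcal N_1$. ∎

### C. Proof of Lemma 4

Put $K=2nm$, so that $\log K\le2L$. Fix $b\ge1$. Let $\theta$ be uniform on any nonempty set of vectors in $\mathbb G^m$ satisfying $\|\theta\|_0=b$ and $\theta^TV\theta>b\,h(V)$. We claim that some unit vector $u$ satisfies
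$$\mathbb P(\langle u,\theta\odot\theta\rangle\ge1)\ge\frac1m\qquad\text{or}\qquad\mathbb P(\langle u,\theta\rangle\ge\sqrt q)\ge\frac1{mK^q}.\tag{14}$$
Suppose that both fail for every $u$.

*Step 1: fourth moments.* For any function $a(\theta)\in[0,1]$, failure of the first alternative gives
$$\|\mathbb E[a\,\theta\odot\theta]\|\le\mathbb Ea+m^{-1/2}.$$
Taking $a=1$ gives $\|\mathbb E\theta\odot\theta\|\le2$. Taking $a=\theta_j^2$ bounds the $j$th row of $M=\mathbb E(\theta\odot\theta)(\theta\odot\theta)^T$. Hence $\|M\|_F\le3$.

*Step 2: conditioning.* Given $\theta$, draw independent vectors $\zeta_0,\zeta_1,\dots$, each equal to $b\theta_je_j$ for a uniform $j$ in the support of $\theta$. Each takes at most $K$ values, and
$$\mathbb E[\zeta_i\mid\theta]=\theta,\qquad\mathbb E[\zeta_i\odot\zeta_i\mid\theta]=b\,\theta\odot\theta.$$
The chain rule for mutual information gives
$$\sum_{r=0}^{q-1}I(\zeta_0;\zeta_{r+1}\mid\zeta_1,\dots,\zeta_r)\le\log K.$$
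Choose $r<q$ whose term is at most $2L/q$, and put $F=(\zeta_1,\dots,\zeta_r)$.

Let $P$ be the law of $(\zeta_0,\zeta_{r+1})$. Let $\tilde P$ be the law of a pair drawn independently given $F$, with the same conditional marginals. By convexity,
$$\sum(\sqrt P-\sqrt{\tilde P})^2\le\mathrm{KL}(P\|\tilde P)\le2L/q.$$

Put $g(\zeta,\zeta')=\zeta^TV\zeta'$, $w=\mathbb E[\theta\mid F]$ and $v=\mathbb E[\theta\odot\theta\mid F]$. Then $\mathbb E_Pg=\mathbb E\theta^TV\theta$ and $\mathbb E_{\tilde P}g=\mathbb Ew^TVw$. Since each $\zeta_i$ has one nonzero entry,
$$\mathbb E_Pg^2=b^2\langle V\odot V,M\rangle,\qquad\mathbb E_{\tilde P}g^2=b^2\langle V\odot V,\mathbb Evv^T\rangle.$$
We have $0\preceq\mathbb Evv^T\preceq M$, so both quantities are at most $3b^2\|V\|_4^2$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_Pg-\mathbb E_{\tilde P}g|\le\sqrt{2(\mathbb E_Pg^2+\mathbb E_{\tilde P}g^2)}\,\sqrt{2L/q}\le5b\sqrt{L/q}\,\|V\|_4.$$

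*Step 3: the conditional mean.* The vector $w/\|w\|$, read as zero when $w=0$, takes at most $K^q$ values. Failure of the second alternative in (14) gives
$$\mathbb E\|w\|=\mathbb E\langle\theta,w/\|w\|\rangle\le\sqrt q+\sqrt m/m\le2\sqrt q.$$
Since $\|w\|_1\le b$, we get $\mathbb Ew^TVw\le2b\sqrt q\,\|V\|_{\mathcal A}$. With Step 2, this gives $\mathbb E\theta^TV\theta\le b\,h(V)$, a contradiction. This proves (14).

*Step 4: covering.* For each $b\le m$, start with all violating vectors of sparsity $b$. There are at most $(2n+1)^m\le e^{2mL}$ of them. Repeatedly apply (14) to the remaining vectors. Add $u$ to $\mathcal U_2$ in the first alternative or to $\mathcal U_1$ in the second, and delete the vectors it detects.

The first alternative occurs at most $2m^2L+1$ times, and the second at most $2m^2LK^q+1$ times. Summing over $b$ gives the required sizes. Every violating vector has $T_V(\theta,\theta)\ge1$. ∎

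### D. Proof of Lemma 5

Write $Z=\Theta+\Xi+R$, where $\Xi=\sigma X^TE/\sqrt n$. The remainder $R$ is $\sigma\sqrt n(X^TX/n-I)\Delta$ plus the rounding error.

By Lemma 1(i), every entry in column $j$ of $(X^TX/n-I)\Delta$ has magnitude at most $C\|\Delta e_j\|\sqrt{L/n}$, except with probability $Ce^{-L}$. By (8), each row of $R$ then has norm at most $C\sqrt\eta+\sqrt m/n\le1/100$. The same holds for $Z'=\Theta+\Xi'+R'$.

Except with probability $Ce^{-L}$, the two noise matrices have squared norm at most $Cn$. Given such noise matrices, the rows $\xi_l,\xi'_l$ of $\Xi,\Xi'$ are independent centered Gaussians with covariance at most $C\eta L^{-1}I$. For small $\eta$, Gaussian tails, Lemma 1(ii) and union bounds give, except with probability $Ce^{-L}$,
$$\|\Xi\|_\infty,\|\Xi'\|_\infty\le\tfrac14,\qquad\|\Xi_A\|\le\sqrt{|A|+m}\quad\text{for all }A\subset[d].\tag{15}$$

Call a row with $\|\theta_l\|_\infty\le1$ *atypical for $T$* if
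$$|T(\theta_l+\xi_l,\theta_l+\xi_l')-T(\theta_l,\theta_l)|>1/4.$$
The errors involved are $\langle u,\xi_l\rangle/\sqrt q$ for $u\in\mathcal U_1$, and
$$\langle u\odot\theta_l,\xi_l+\xi'_l\rangle+\langle u,\xi_l\odot\xi'_l\rangle\quad\text{for }u\in\mathcal U_2.$$
By Gaussian tails and Lemma 1(i), their magnitudes exceed $1/4$ with probability at most $2e^{-cqL/\eta}$ and $4e^{-cL/\eta}$, respectively. For small $\eta$, a given row is therefore atypical with probability at most $e^{-2L}$.

These events are conditionally independent over $l$. More than $\tau_T$ of them occur with probability at most $(de^{-2L})^{\tau_T+1}\le e^{-L(\tau_T+1)}$. A union bound shows that, except with probability $2e^{-L}$, each test has at most $\tau_T$ atypical rows.

On a row with $\|\theta_l\|_\infty\le1$, the remainders change the value of a test by at most $0.03$. Every such row that is not atypical thus satisfies
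$$|T(z_l,z'_l)-T(\theta_l,\theta_l)|<1/2.\tag{16}$$

Since $T(0,0)=0$, (15) and (16) show that $\{l:\theta_l=0\}$ is feasible. For any feasible $U$, the triangle inequality and (15) give (P1) and (P2). A row in $U$ with $T(\theta_l,\theta_l)\ge1$ is either atypical or has $T(z_l,z_l')>1/2$. This gives (P3). ∎

### E. Proof of Lemma 6

Put $\bar\delta^2=\delta^2+sm$ and $G_A=\Theta_A^T\Theta_A$ for $A\subset U$. Let $J$ index the $\min\{q^3,m\}$ columns of $\Theta_U$ with the most nonzero entries. Let
$$B=\{l\in U:T_J(\theta_l,\theta_l)\ge1\}.$$
By (P3), $|B|\le2q^3$. Write $\theta_{l,J}$ for $\theta_l$ with its coordinates outside $J$ set to zero, and define
$$G_A^\circ=\sum_{l\in A\setminus B}\theta_{l,J}\theta_{l,J}^T.$$
For $l\in U\setminus B$, we have $\|\theta_{l,J}\|^2\le q^{3/2}$.

*Step 1: removing rows and columns.* We show that
$$\|G_A-G_A^\circ\|_F\le C\bar\delta\qquad\text{for all }A\subset U.\tag{17}$$
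By (P1), (P2) and $q^6\le s$,
$$\|G_{A\cap B}\|_F^2\le\|\Theta_B\|^2\|\Theta_B\|_F^2\le32s(2q^3+m)\le C\bar\delta^2.$$
A column $j\notin J$ of $\Theta_U$ has $k_j\le2s/q^3$ nonzero entries. Apply (P2) to the rows of $A\setminus B$ containing these entries. It shows that column $j$ of $G_{A\setminus B}$ has squared norm at most $16(k_j+m)k_j$. The sum over $j\notin J$ is at most $32s(2s/q^3+m)\le C\bar\delta^2$. By symmetry, (17) follows.

*Step 2: choosing a direction.* For $l\in U\setminus B$, we have $\|\theta_{l,J}\|_1\|\theta_{l,J}\|\le q^{3/4}\|\theta_l\|_0$. Hence $G_U^\circ\in2sq^{3/4}\mathcal A$. By (17), some $M\in\mathcal N_0$ satisfies $\|M-G_U\|_F\le C\bar\delta$.

If $M\in\mathcal K$, we are done. Otherwise, let $V$ be its associated unit direction, and put
$$A=\{l\in U:T_V(\theta_l,\theta_l)\ge1\}.$$
Applying Lemma 4 to the rows in $U\setminus A$ gives $\langle G_U,V\rangle\le2s\,h(V)+\|G_A\|_F$. Therefore
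$$\operatorname{dist}_F(M,\mathcal K)=\langle M,V\rangle-2s\,h(V)\le C\bar\delta+\|G_A\|_F.$$

*Step 3: the exceptional rows.* By (P3), $|A|\le Cq^{9/2}$. Using (P2),
$$\|G_A^\circ\|_F^2\le\|\Theta_A\|^2\operatorname{tr}G_A^\circ\le16(|A|+m)\min\{2s,|A|q^{3/2}\}\le C(q^{21/2}+sm).$$
By (9), $q^{21/2}\le q^{11}\le\delta^2$. Thus (17) gives $\|G_A\|_F\le C\bar\delta$, which completes the proof. ∎
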